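# The existence of proper losses for learning from weak labels is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior class probabilities can be estimated from weakly labelled data by minimizing a loss that is strictly proper for every mixing matrix that may have produced the labels. This paper asks which finite sets of rational mixing matrices admit such a loss. For two classes we give a decidable criterion. For three classes and sufficiently many weak labels we prove that no algorithm answers the question, even if all matrices but one are fixed. We also construct a three-class set that admits a differentiable strictly proper loss but no computable one. With more classes, undecidability and non-computability persist for partial labels that always contain the true class. The obstacle is not a lack of information. In our undecidable three-class family, pairwise tests learn any finite hypothesis class containing the posterior at the supervised rate, while the worst-case sample size needed by the best strictly proper loss has no computable bound.

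## 1 Introduction

Many data sets record only indirect evidence about the class of each instance, such as a set of candidates [2] or the answers of unreliable annotators [3]. These weak labels are related to the true class by a mixing matrix. The matrix is seldom known exactly, and it may change from one instance to the next. One therefore wants a single loss that recovers the posterior class probabilities for a whole set of matrices.

Cid-Sueiro [1] posed this problem. He built such losses by replacing the true label with a virtual label, and obtained a linear-algebraic description of the scenarios that can be handled in this way (see also [4]). For one known matrix, the theory now covers backward and forward corrections [5] [6], their unification [7], and a characterization of all proper losses [8]. For sets of matrices it is incomplete. The representation in [1] requires every matrix to induce the same loss on the true labels, which excludes cases as basic as coarsening at random [9]. The theory of elicitation does not fill the gap. It characterizes continuous scalar targets on convex families of distributions [10] [11], but gives only partial results for vectors [12].

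We show that no algorithmic criterion can complete this theory. Call a finite set of mixing matrices *admissible* if some loss is strictly proper for all of them. For rational matrices, admissibility is decidable with two classes. With three classes and enough weak labels it is undecidable. This is not caused by pathological losses: each set in the reduction has either a strongly proper loss given by rational functions, or no strictly proper loss at all. If the numbers of labels and matrices are unrestricted, neither the admissible nor the inadmissible sets can be enumerated, and some admissible set has no computable strictly proper loss.

Earlier undecidability results in learning theory concern infinite hypothesis classes, specified by set theory or by programs [13] [14] [15]. Here the input is a finite table of probabilities, and the hard instances are statistically easy. Our main tool converts functional inequalities into three-class mixing matrices. The other ingredients are borrowed. Encoding computations in nonnegative matrix products comes from probabilistic automata [16] [17] [18] [19]. Placing such products on nested intervals comes from refinement equations [20]. Forcing non-computable solutions with inseparable sets comes from tilings [21].

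Sec. 2 states the problem and Sec. 3 solves it for two classes. Sec. 4 develops the conversion and Sec. 5 applies it. Sec. 6 studies the consequences for estimation errors, and Sec. 7 concludes.

## 2 Formulation

### 2.1 Notation

There are $c$ classes, numbered from $0$, and $d$ weak labels. We write $\mathcal P_n$ for the probability simplex in $\mathbb R^n$, $\mathbf e_r$ for a unit vector and $\mathbb 1$ for the all-ones vector. A mixing matrix is a $d\times c$ matrix with columns in $\mathcal P_d$. Vector inequalities are componentwise, and norms are Euclidean unless marked. The positive constants $C$ and $\kappa$ may change from line to line. We abbreviate "recursively enumerable" as r.e.

### 2.2 Learning from weak labels

Let $\boldsymbol\eta(\mathbf x)\in\mathcal P_c$ be the posterior of instance $\mathbf x$. Its weak label $z\in\{1,\dots,d\}$ has distribution $\mathbf M(\mathbf x)\boldsymbol\eta(\mathbf x)$. The learner knows a finite set $\mathcal Q$ of mixing matrices, called the *scenario*, and knows only that $\mathbf M(\mathbf x)\in\operatorname{conv}\mathcal Q$. For instance, $\mathcal Q$ may describe a team of annotators whose assignment to instances was not recorded. Partial labels are the case where each weak label is a set of classes.

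A loss is any map $\mathbf l:\mathcal P_c\to(\mathbb R\cup\{+\infty\})^d$, where $l_z(\mathbf q)$ is the cost of predicting $\mathbf q$ when the label is $z$. We set $0\cdot\infty=0$.

**Definition** A loss is *strictly $\mathcal Q$-proper* if

$$(\mathbf M\boldsymbol\eta)^{\mathsf T}\mathbf l(\boldsymbol\eta)<(\mathbf M\boldsymbol\eta)^{\mathsf T}\mathbf l(\mathbf q)\qquad\text{for all }\mathbf M\in\mathcal Q\text{ and }\mathbf q\ne\boldsymbol\eta. \tag{1}$$

The scenario is *admissible* if such a loss exists. The right side of (1) minus the left side is the *regret* $D_{\mathbf M}(\boldsymbol\eta,\mathbf q)$. The loss is *strongly* proper if the regret is at least $\kappa\|\boldsymbol\eta-\mathbf q\|^2$. It is *computable* if an algorithm approximates its finite values at rational points to any requested accuracy.

Condition (1) extends to $\operatorname{conv}\mathcal Q$ by linearity. It forces $l_z(\boldsymbol\eta)$ to be finite whenever $z$ has positive probability under some $\mathbf M\boldsymbol\eta$.

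The Bayes risk $h_{\mathbf M}(\boldsymbol\eta)=\min_{\mathbf q}(\mathbf M\boldsymbol\eta)^{\mathsf T}\mathbf l(\mathbf q)$ is concave and homogeneous of degree one on the positive orthant. If $\mathbf l$ is extended to be constant along rays, then $\mathbf M^{\mathsf T}\mathbf l(\boldsymbol\eta)$ is a supergradient, as in Savage's representation [22]. If $\mathbf q$ is the midpoint of distinct interior points $\boldsymbol\eta,\boldsymbol\eta'$ of the simplex, then

$$2h_{\mathbf M}(\mathbf q)-h_{\mathbf M}(\boldsymbol\eta)-h_{\mathbf M}(\boldsymbol\eta')=D_{\mathbf M}(\boldsymbol\eta,\mathbf q)+D_{\mathbf M}(\boldsymbol\eta',\mathbf q)>0. \tag{2}$$

**Example** If the matrices have a common left inverse $\mathbf Y$, then $\mathbf Y^{\mathsf T}\tilde{\mathbf l}$ is strictly $\mathcal Q$-proper for any finite strictly proper loss $\tilde{\mathbf l}$ on true labels. This is the virtual label construction [1]. The condition is not necessary. Suppose that the true label is erased with one of two class-independent probabilities, both below one. There is no common left inverse, but ignoring the erased labels gives a strictly proper loss.

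## 3 Proper losses for two classes

For two classes, the integration method of scalar elicitation [10] [11] adapts directly. In this section, let $\boldsymbol\eta^t=(1-t,t)^{\mathsf T}$ and $\mathbf v=(-1,1)^{\mathsf T}$.

**Theorem 3.1** *A two-class scenario with rational entries is admissible if and only if, for all but finitely many $t\in[0,1]$, some $\mathbf a\in\mathbb R^d$ satisfies*

$$\mathbf a^{\mathsf T}\mathbf M\boldsymbol\eta^t=0,\qquad \mathbf a^{\mathsf T}\mathbf M\mathbf v>0\qquad\text{for all }\mathbf M\in\mathcal Q. \tag{3}$$

*This condition is decidable. When it holds, there is a computable strictly proper loss.*

**Proof** Assume the condition. Replace "$>0$" by "$\ge1$" in (3), take the solution of least norm, and rescale it to a unit vector $\mathbf a(t)$. Put $\mathbf l(\boldsymbol\eta^t)=-\int_0^t\mathbf a(s)\,ds$. For $r\neq t$,

$$D_{\mathbf M}(\boldsymbol\eta^t,\boldsymbol\eta^r)=\int_t^r(s-t)\,\mathbf a(s)^{\mathsf T}\mathbf M\mathbf v\,ds>0.$$

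The function $\mathbf a$ is bounded and semialgebraic over $\mathbb Q$, so its integral is computable.

Conversely, let $\mathbf l$ be strictly proper. Discard the labels that never occur. For $0<t<1$, project $\mathbf l(\boldsymbol\eta^t)$ onto the span of all columns of the matrices, which changes no expected loss. Let $h=h_{\mathbf M}(\boldsymbol\eta^t)$ and $g=-(\mathbf M\mathbf v)^{\mathsf T}\mathbf l(\boldsymbol\eta^t)$. Then $g$ is strictly increasing, $h'=-g$ almost everywhere, and

$$\mathbf M^{\mathsf T}\mathbf l(\boldsymbol\eta^t)=(h+tg,\;h-(1-t)g)^{\mathsf T}.$$

Thus $\mathbf l$ has locally bounded variation. Write its derivative as $-\mathbf a(t)\,d\nu(t)$, with $\nu$ a positive measure. Differentiating $h=(\mathbf M\boldsymbol\eta^t)^{\mathsf T}\mathbf l$ gives $\mathbf a(t)^{\mathsf T}\mathbf M\boldsymbol\eta^t=0$ for $\nu$-almost every $t$. Also, $\mathbf a^{\mathsf T}\mathbf M\mathbf v\,d\nu=dg$ is a nonnegative measure that charges every open interval.

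For a given $\mathbf M$, consider those $t$ where (3) can be solved with a strict inequality for $\mathbf M$ and non-strict inequalities for the other matrices. This set is dense and semialgebraic, so its complement is finite. Adding one solution for each $\mathbf M$ gives (3).

Finally, the condition says that a semialgebraic set is dense. This is decidable by Tarski's theorem [23]. ∎

## 4 Building mixing matrices from inequalities

With three classes the simplex contains lines in different directions. We use them to tie together the curvature of a loss at distant points.

### 4.1 Systems of functional inequalities

Fix $p\ge1$ and rational affine maps $\tau_1,\dots,\tau_p$ of $[0,1]$ into itself, with a common slope $\theta\in(0,1)$. Let $\tau_0$ be the identity. A *system* is a finite list of inequalities in $m$ unknown functions,

$$\sigma_i(t):=\sum_{a=0}^p\sum_{j=1}^m\omega^i_{aj}\,u_j(\tau_at)>0,\qquad t\in[0,1]. \tag{4}$$

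The coefficients are rational, and each inequality has a nonzero coefficient. We say that $\tau_a$ *occurs* in inequality $i$ if some $\omega^i_{aj}\ne0$. For an interval $J=[s,t]$ with $s<t$, put

$$\Delta_Jf=\frac{f(s)+f(t)-2f\big((s+t)/2\big)}{(t-s)^2}.$$

We need two notions of solution. Every strictly proper loss will provide the first, and the second will suffice to build a loss.

**Definition** A *difference solution* consists of continuous functions $f_1,\dots,f_m$ on $(0,1)$ such that $U_j(J)=\Delta_Jf_j$ satisfies

$$\sum_{a,j}\omega^i_{aj}U_j(\tau_aJ)>0\qquad\text{for all }i\text{ and all }J\subset(0,1).$$

A *smooth solution* consists of $u_1,\dots,u_m,\psi\in C^2(\mathbb R)$, with $\psi$ nonnegative and positive on a dense set, such that:

- (S1) On each bounded interval, $u_j^2+(u_j')^2+(\psi')^2\le C\psi$ for all $j$.
- (S2) On $[0,1]$, $\sigma_i(t)\ge\kappa\psi(\tau_at)$ whenever $\tau_a$ occurs in inequality $i$.

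If continuous functions satisfy (4) on all of $[0,1]$, then so do nearby polynomials with rational coefficients. These form a smooth solution with $\psi=1$.

### 4.2 The scenario of a system

Take $c=3$. In the coordinates $X=2\eta_1$ and $Y=2\eta_2-1$, the simplex is the triangle $X\ge0$, $Y\ge-1$, $X+Y\le1$. Affine functions on it are identified with linear forms on $\mathbb R^3$. Define

$$L_0=X,\qquad L_a=\tau_aX-Y\quad(a\ge1),\qquad N_a=\tau_aX-X-Y\quad(a\ge0),\qquad W=1+X.$$

Let $\Lambda_a$ be the line $N_a=0$. Its points with $0<X<1$ are interior to the triangle. The construction rests on the identities

$$L_a=\tau_aX\ \text{ on }\Lambda_0,\qquad L_a=X\ \text{ on }\Lambda_a. \tag{5}$$

From now on, $\boldsymbol\eta^t=\big(\tfrac{1-t}2,\tfrac t2,\tfrac12\big)^{\mathsf T}$ is the point of $\Lambda_0$ with $X=t$.

We use $R=m(2p+1)+2(p+1)$ *blocks*. Each block $r$ carries a pair $(b_r,b_r')$ of affine functions:

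- For each $j$, block $(j,0)$ carries $(1,L_0)$.
- For each $j$ and $a\ge1$, blocks $(j,a,+)$ and $(j,a,-)$ both carry $(1,L_a)$.
- For each $a\ge0$, two *penalty blocks* carry $(1,N_a)$ and $(W,N_a)$.

Each block contributes four weak labels, so $d=4R$. For $\boldsymbol\lambda\in\mathbb R^R$, define $\mathbf M(\boldsymbol\lambda)$ by giving these labels the probabilities

$$\frac{1\pm\varepsilon\lambda_rb_r(\boldsymbol\eta)}{d},\qquad\frac{1\pm\varepsilon\lambda_rb_r'(\boldsymbol\eta)}{d}. \tag{6}$$

A weak label is thus a noisy answer to one of $2R$ yes/no questions, chosen uniformly.

Let $\boldsymbol\pi_a$ be the indicator vector of the two penalty blocks with index $a$, and let $\boldsymbol\pi=\sum_a\boldsymbol\pi_a$. The *scenario of the system* consists of the matrices $\mathbf M(\boldsymbol\lambda)$ for the following vectors.

A. For each inequality $i$,
$$\boldsymbol\lambda=\boldsymbol\pi_0+\sum_j\omega^i_{0j}\mathbf e_{(j,0)}+\theta^{-2}\sum_{a\ge1,\,j}\omega^i_{aj}\mathbf e_{(j,a,\mp)},$$
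where a positive coefficient uses the $-$ block and a negative one uses the $+$ block.

B. For each $j$, each $a\ge1$ and each sign, $\boldsymbol\lambda=\boldsymbol\pi_a\pm(\mathbf e_{(j,a,\pm)}-\mathbf e_{(j,0)})$.

C. The vector $\boldsymbol\pi$, and $\boldsymbol\pi+\mathbf e_r$ for every block $r$.

We choose a rational $\varepsilon>0$ small enough that all matrix entries are at least $1/(2d)$. The scenario is computable from the system, and every strictly proper loss for it is finite.

### 4.3 Losses and solutions

**Theorem 4.1** *Let $\mathbf l$ be any strictly proper loss for the scenario of a system. Then*

$$f_j(t)=\Big[\big(\mathbf M(\boldsymbol\pi)-\mathbf M(\boldsymbol\pi+\mathbf e_{(j,0)})\big)\boldsymbol\eta^t\Big]^{\mathsf T}\mathbf l(\boldsymbol\eta^t) \tag{7}$$

*is a difference solution. More precisely, if $\mathbf M$ is the matrix of inequality $i$ and $J\subset(0,1)$, then*

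$$0<\Delta_J\big[-h_{\mathbf M}(\boldsymbol\eta^t)\big]\le\sum_{a,j}\omega^i_{aj}U_j(\tau_aJ). \tag{8}$$

**Proof** By (6), there are linear combinations $\mu,\mu_r,\mu_r'$ of the components of $\mathbf l$ such that

$$(\mathbf M(\boldsymbol\lambda)\boldsymbol\eta)^{\mathsf T}\mathbf l(\mathbf q)=\mu(\mathbf q)\,\mathbb 1^{\mathsf T}\boldsymbol\eta-\sum_r\lambda_r\big[\mu_r(\mathbf q)b_r(\boldsymbol\eta)+\mu_r'(\mathbf q)b_r'(\boldsymbol\eta)\big]. \tag{9}$$

On the open orthant, put $F_r=h_{\mathbf M(\boldsymbol\pi)}-h_{\mathbf M(\boldsymbol\pi+\mathbf e_r)}=\mu_rb_r+\mu_r'b_r'$. Along a segment with direction $\mathbf v$, each of the two Bayes risks is Lipschitz and has derivative $(\mathbf M\mathbf v)^{\mathsf T}\mathbf l$ outside a countable set. Hence $F_r$ has derivative $\mu_rb_r(\mathbf v)+\mu_r'b_r'(\mathbf v)$ almost everywhere on the segment.

It follows that $F_r$ is constant on the fibres of $(b_r,b_r')$, which are convex. By homogeneity,

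$$F_r=b_r\,f_r(b_r'/b_r) \tag{10}$$

for a continuous function $f_r$ of one variable. For $r=(j,0)$ this is the function $f_j$ in (7). In the same way, $\mu=h_{\mathbf M(\boldsymbol\pi)}+\sum_r\pi_rF_r$ has zero derivative along the simplex. Therefore, in the interior of the simplex,

$$-h_{\mathbf M(\boldsymbol\lambda)}=\text{const}+\sum_r\lambda_rF_r$$

for every matrix of the scenario.

On $\Lambda_a$, the penalty terms with index $a$ have the form $b_rf_r(0)$, so they are affine. Apply (2) and (5) on $\Lambda_a$ to the matrices of type B. For every $J\subset(0,1)$ this gives

$$\Delta_Jf_{(j,a,-)}<\Delta_Jf_j<\Delta_Jf_{(j,a,+)}.$$

For the matrix of inequality $i$, the same argument on $\Lambda_0$ gives

$$0<\Delta_J[-h_{\mathbf M}(\boldsymbol\eta^t)]=\sum_j\omega^i_{0j}\Delta_Jf_j+\sum_{a\ge1,\,j}\omega^i_{aj}\Delta_{\tau_aJ}f_{(j,a,\mp)}.$$

By the choice of signs, replacing each $f_{(j,a,\mp)}$ by $f_j$ can only increase the right side. ∎

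**Theorem 4.2** *If a system has a smooth solution, its scenario has a continuously differentiable strictly proper loss. If continuous functions satisfy (4) on all of $[0,1]$, the loss can be chosen strongly proper, with components that are rational functions with rational coefficients.*

**Proof** See the Appendix.

## 5 Admissible scenarios with three classes

### 5.1 Computations as matrix products

The next lemma is a form of the equality test of Freivalds [17] and Condon and Lipton [18]. We give a proof because we need the lower bound in part (b). For a word $w=w_1\cdots w_k$, write $\mathbf A_w=\mathbf A_{w_1}\cdots\mathbf A_{w_k}$.

**Lemma 5.1** *From programs enumerating $E_0,E_1\subset\mathbb N$, one can compute an alphabet $\Sigma$ containing letters $1$ and $\#$, nonnegative rational matrices $\mathbf A_a$ for $a\in\Sigma$, nonnegative rational vectors $\boldsymbol\alpha_0,\boldsymbol\alpha_1$, and an integer $B\geq1$, with the following properties.*

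*(a) Each value $V_\iota(w)=\mathbb 1^{\mathsf T}\mathbf A_w\boldsymbol\alpha_\iota$ is either $1$ or at least $8$. Every word of value $1$ has the form $1^n\#w'$, with no $\#$ in $w'$. For given $n$ and $\iota$, such a word exists if and only if $n\in E_\iota$.*

*(b) All entries of $\mathbb 1^{\mathsf T}\mathbf A_w$ lie in $[B^{-|w|},B^{|w|}]$.*

**Proof** Every r.e. set is the set of inputs on which some register machine halts, and the machine can be found effectively [24]. Its instructions increment a counter, or branch on whether a counter is zero and decrement it if not. We may assume that it clears its counters before halting.

Represent the two machines by a directed graph acting on integer counters. An edge either adds a fixed vector to the counters or requires one counter to be zero. A nonzero branch is simulated as follows. Decrement the counter, move any number of units to a spare counter, and test the first counter for zero. Then move any number of units back and test the spare counter. Both tests can be passed exactly when the original value was positive, and the net effect is then one decrement.

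Add a start vertex with a loop, named $1$, that increments the input counter. Its only other edge, named $\#$, leads to a vertex from which either machine can be entered. Let $\Sigma$ be the set of edges.

Number the vertices, with $0$ for the start, and keep the current vertex in an extra counter. An edge from $v$ to $v'$ subtracts $v$ from this counter, tests it, and adds $v'$. At the end of a word, subtract the number of the halting vertex of machine $\iota$ and test all counters. Starting from zero counters, a word passes all tests exactly when it describes a halting run of that machine.

Represent a counter value $s$ by the row vector $(16^s,16^{-s})$. Addition is multiplication by a positive diagonal matrix. A test is multiplication by the $2\times2$ matrix with all entries $1/2$. It resets the counter and contributes the factor $(16^s+16^{-s})/2$, which is $1$ if $s=0$ and at least $8$ otherwise. A final test uses the column $(1/2,1/2)^{\mathsf T}$.

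Kronecker products over the counters define $\mathbf A_a$ and $\boldsymbol\alpha_\iota$. Then $V_\iota(w)$ is the product of all test factors, which proves (a). No $\mathbf A_a$ has a zero column, so (b) holds once all column sums lie in $[1/B,B]$. ∎

We identify $\Sigma$ with $\{1,\dots,p-1\}$. We write $\tau_*=\tau_p$, $\ \tau_w=\tau_{w_k}\circ\cdots\circ\tau_{w_1}$ and $J_0=[1/4,3/4]$.

### 5.2 Undecidability

**Theorem 5.2** *For every r.e. set $E$ there are an integer $d$, a finite set $\mathcal Q'$ of $d\times3$ mixing matrices and a computable sequence of further such matrices $\mathbf M_n$, all with positive rational entries, such that $\mathcal Q_n=\mathcal Q'\cup\{\mathbf M_n\}$ has the following properties.*

*(a) If $n\in E$, then $\mathcal Q_n$ has a strongly proper loss given by rational functions with rational coefficients.*

*(b) If $n\notin E$, then $\mathcal Q_n$ has no strictly proper loss.*

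*In particular, admissibility is undecidable for three classes and some fixed numbers of weak labels and matrices.*

**Proof** Apply Lemma 5.1 with $E_0=E_1=E$. Append a diagonal entry $1$ to each $\mathbf A_a$, keeping the same name. We can then write

$$2-V_0(1^n\#w)=\boldsymbol\beta_n^{\mathsf T}\mathbf A_w\boldsymbol\alpha,$$

where $\boldsymbol\alpha=(-\boldsymbol\alpha_0^{\mathsf T},2)^{\mathsf T}$ and $\boldsymbol\beta_n$ is nonnegative, nonzero and computable.

Let $\theta=1/(2p+1)$ and $\tau_at=\theta(t+2a-1)$ for $1\le a\le p$. The images of $[0,1]$ lie in $[\theta,1-\theta]$ and are at least $\theta$ apart. Rescale $\boldsymbol\beta_n$ to a probability vector. Multiply all $\mathbf A_a$ by one positive rational so that $\sum_a\mathbf A_a$ has row sums at most $\theta^2/2$. These scalings preserve signs. Hence $n\in E$ exactly when there is a *witness*, that is, a word with $\boldsymbol\beta_n^{\mathsf T}\mathbf A_w\boldsymbol\alpha>0$.

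Let $\mathcal Q_n$ be the scenario of the following system in a vector function $\mathbf u$ and a scalar function $g$:

$$\mathbf u(t)<\boldsymbol\alpha\,g(t)+\sum_{a\in\Sigma}\mathbf A_a\mathbf u(\tau_at),\qquad g(t)>0,\qquad\boldsymbol\beta_n^{\mathsf T}\mathbf u(\tau_*t)>0. \tag{11}$$

One value of $\varepsilon$ works for all probability vectors $\boldsymbol\beta_n$. Thus only the matrix $\mathbf M_n$ of the last inequality depends on $n$.

(a) Let $w^\circ$ be a witness, and put $I_w=\tau_w\tau_*[0,1]$. If $w\neq w^\circ$, the two compositions differ within their $|w^\circ|+1$ outermost maps. So $I_w$ is at distance at least $\theta^{|w^\circ|+1}$ from $I_{w^\circ}$. Choose a continuous $g\ge0$ equal to $1$ on $I_{w^\circ}$ and to $0$ on every other $I_w$. The series

$$\mathbf u(t)=\sum_w\mathbf A_w\boldsymbol\alpha\,g(\tau_wt)$$

converges uniformly. It satisfies the first relation in (11) with equality, and

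$$\boldsymbol\beta_n^{\mathsf T}\mathbf u(\tau_*t)=\boldsymbol\beta_n^{\mathsf T}\mathbf A_{w^\circ}\boldsymbol\alpha>0.$$

Replace $\mathbf u$ by $\mathbf u-\delta\mathbb 1$ and $g$ by $g+\delta^2$. The first relation gains slack at least $\delta\mathbb 1/2+\delta^2\boldsymbol\alpha$. For small $\delta>0$ all inequalities are strict, and Theorem 4.2 applies.

(b) Suppose that $\mathbf l$ is strictly proper and that no witness is shorter than $k$. Let $\mathbf U$ and $G$ be the second differences given by Theorem 4.1 for $\mathbf u$ and $g$. Put $J=\tau_*J_0$. Since the $\mathbf A_a$ are nonnegative, the first inequality can be iterated:

$$\boldsymbol\beta_n^{\mathsf T}\mathbf U(J)\le\sum_{|w|<k}\boldsymbol\beta_n^{\mathsf T}\mathbf A_w\boldsymbol\alpha\;G(\tau_wJ)+\sum_{|w|=k}\boldsymbol\beta_n^{\mathsf T}\mathbf A_w\mathbf U(\tau_wJ).$$

The first sum is nonpositive, because $G>0$. Let $\Phi=\max_j\max_{[\theta,1-\theta]}|f_j|$, which is finite. In the second sum, the entries of $\mathbf U(\tau_wJ)$ are at most $4\Phi/(\theta^{2k+2}|J_0|^2)$, and their coefficients add up to at most $(\theta^2/2)^k$. By (2) and (8),

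$$0<D_{\mathbf M_n}(\boldsymbol\eta^{1/4},\boldsymbol\eta^{1/2})\le4\theta^{-2}\,\Phi\,2^{-k}. \tag{12}$$

If $n\notin E$, this holds for every $k$, which is impossible. ∎

Explicit sizes follow if all matrices are part of the input. Given two rational row-stochastic $20\times20$ matrices, it is undecidable whether a specified entry of some product exceeds $1/20$ [19, Theorem 6, after Hirvensalo]. The same proof applies, with $\boldsymbol\beta$ a unit vector and $\boldsymbol\alpha$ a unit vector minus $\mathbb 1/20$. Here $m=21$ and $p=3$, so 304 mixing matrices of size $620\times3$ suffice.

### 5.3 Proper losses that cannot be computed

Theorem 5.2 leaves open the possibility that a search would find a loss whenever one exists. This also fails.

**Theorem 5.3** *Consider three-class scenarios with rational entries, with any numbers of weak labels and matrices.*

*(a) Some scenario has a continuously differentiable strictly proper loss, but no computable strictly proper loss.*

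*(b) Neither the admissible scenarios nor the inadmissible ones form an r.e. set.*

**Proof** Apply Lemma 5.1 to $E_0$ and $E_1$. This time take $\tau_at=(t+a-1)/p$ for $1\le a\le p$, and let $\gamma=1/(2B^3p^2)$. Consider the following system in a vector function $\boldsymbol\xi$ and scalar functions $\zeta,g_0,g_1$, where $a\in\Sigma$ and $\iota\in\{0,1\}$:

$$\begin{aligned}
&\zeta(\tau_*t)>0, &&\boldsymbol\xi(\tau_*t)<\zeta(\tau_*t)\mathbb 1,\\
&\zeta(\tau_at)>\gamma\zeta(t), &&\boldsymbol\xi(\tau_at)<\gamma\mathbf A_a^{\mathsf T}\boldsymbol\xi(t),\\
&g_\iota(\tau_at)>\gamma g_\iota(t)\quad(a\ne\#),\qquad &&g_0(\tau_\#t)+g_1(\tau_\#t)>3\gamma\zeta(t),\\
&g_\iota(t)<\boldsymbol\alpha_\iota^{\mathsf T}\boldsymbol\xi(t).
\end{aligned} \tag{13}$$

*Every strictly proper loss separates $E_0$ from $E_1$.* Take the difference solution from Theorem 4.1. For each unknown $u$, with second differences $U$, put $u[w]=\gamma^{-|w|}U(\tau_w\tau_*J_0)$. Writing $\varnothing$ for the empty word, we obtain

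$$\begin{aligned}
&\zeta[\varnothing]>0, &&\boldsymbol\xi[\varnothing]<\zeta[\varnothing]\mathbb 1,\\
&\zeta[wa]>\zeta[w], &&\boldsymbol\xi[wa]<\mathbf A_a^{\mathsf T}\boldsymbol\xi[w],\\
&g_\iota[wa]>g_\iota[w]\quad(a\ne\#),\qquad &&g_0[w\#]+g_1[w\#]>3\zeta[w],\\
&g_\iota[w]<\boldsymbol\alpha_\iota^{\mathsf T}\boldsymbol\xi[w].
\end{aligned} \tag{14}$$

Since $\mathbf A_a$ and $\boldsymbol\alpha_\iota$ are nonnegative, $g_\iota[w]<\zeta[\varnothing]V_\iota(w)$. If $n\in E_\iota$, take a word $1^n\#w'$ of value $1$. As $w'$ contains no $\#$,

$$g_\iota[1^n\#]\le g_\iota[1^n\#w']<\zeta[\varnothing].$$

On the other hand, $g_0[1^n\#]+g_1[1^n\#]>3\zeta[\varnothing]$ for every $n$. Therefore

$$\frac{g_0[1^n\#]}{\zeta[\varnothing]}<1\ \text{ if }n\in E_0,\qquad\frac{g_0[1^n\#]}{\zeta[\varnothing]}>2\ \text{ if }n\in E_1. \tag{15}$$

In particular, $E_0$ and $E_1$ are disjoint.

*If the sets are disjoint, a loss exists.* We first solve (14). Put $\chi_\iota(w)=0$ if $w$ contains no $\#$, or begins with $1^n\#$ for some $n\in E_\iota$. Otherwise put $\chi_\iota(w)=4$, and note that $V_\iota(w)\ge8$ in this case. With $\delta_k=(1-2^{-k})/4$, define

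$$\zeta[w]=1+\delta_{|w|},\qquad g_\iota[w]=\chi_\iota(w)+\delta_{|w|},\qquad\boldsymbol\xi[w]=(1-\delta_{|w|+1})\mathbf A_w^{\mathsf T}\mathbb 1.$$

By disjointness, the inequality for $w\#$ has slack at least $1/4$. The last inequality has slack at least $1/2$, since its right side is at least $\frac34V_\iota(w)$. The others hold because $\delta_k$ increases and $\mathbf A_w^{\mathsf T}\mathbb 1$ is positive. By Lemma 5.1(b), every slack at $w$ is at least $\kappa(2B)^{-|w|}$, and every value at $w$ is at most $5B^{|w|}$.

The open intervals $I_w=\tau_w\tau_*(0,1)$ are disjoint. Their lengths add up to one, so their union is dense in $[0,1]$. Let $\phi(t)=t^3(1-t)^3$. For every unknown $u$ and for $0<t<1$, set

$$u(\tau_w\tau_*t)=\gamma^{|w|}u[w]\,\phi(t),\qquad\psi(\tau_w\tau_*t)=\Big(\frac{\gamma}{2B}\Big)^{|w|}\phi(t).$$

Elsewhere put $u=0$ and $\psi(t)=\operatorname{dist}(t,[0,1])^3$.

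On $I_w$, derivatives of order $s\le2$ are bounded by $C(\gamma Bp^s)^{|w|}$. Since $\gamma Bp^2<1$, the sums of these disjoint bumps converge in $C^2$. Condition (S1) follows from $\phi^2+(\phi')^2\le C\phi$ and $(\gamma Bp)^2=\gamma/(2B)$.

For (S2), the slacks in the first line of (13) are positive multiples of $\phi(t)=\psi(\tau_*t)$. In the other lines, the slack at $\tau_w\tau_*t$ is at least $\kappa(\gamma/2B)^{|w|}\phi(t)$, as required. If a point of $[0,1]$ lies in no $I_w$, neither does its image under any $\tau_a$ with $a\in\Sigma$, so both sides of (S2) vanish. We have a smooth solution, and Theorem 4.2 gives a loss.

*Conclusion.* For (a), take disjoint r.e. sets that no decidable set separates; such sets exist by a theorem of Kleene [25]. By (7), the ratio in (15) is obtained from finitely many values of the loss at rational points. A computable loss would let us approximate it within $1/4$ and compare the result with $3/2$. That would give a decidable separator.

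For (b), take $E_0=E_1$. The scenario is then admissible exactly when this set is empty, and the programs that enumerate the empty set are not r.e. The claim for inadmissible scenarios follows from Theorem 5.2. ∎

Thus no effective list of checkable sufficient conditions covers all admissible scenarios. Likewise, no effective list of checkable obstructions covers all inadmissible ones.

### 5.4 Partial labels

**Corollary 5.4** *Restrict weak labels to candidate sets of at most four classes that always contain the true class. Admissibility is still undecidable for some fixed number of classes, and some admissible rational scenario still has no computable strictly proper loss.*

**Proof** Start from one of the three-class scenarios above, and add classes $3,\dots,d+2$. Rename label $z$ as the set $\{0,1,2,z+2\}$, and label each new class $j$ by $\{j\}$. A strictly proper loss for the new scenario restricts, on the face of the first three classes, to one for the old scenario. Restriction preserves computability.

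Conversely, let $\mathbf l$ be strictly proper for the old scenario. Let $\bar{\mathbf q}$ be the normalization of $(q_0,q_1,q_2)$, taken to be uniform if these entries vanish. If the first three classes are merged, the label reveals the merged class. Charge the square loss for this merged problem, and add $l_z(\bar{\mathbf q})$ when the label is $\{0,1,2,z+2\}$. The regret is the merged square error plus

$$(\eta_0+\eta_1+\eta_2)\,D_{\mathbf M}(\bar{\boldsymbol\eta},\bar{\mathbf q}).$$

It vanishes only when $\mathbf q=\boldsymbol\eta$. ∎

## 6 Estimation errors

Fix an undecidable r.e. set $E$ in Theorem 5.2. The scenarios $\mathcal Q_n$ are uniformly easy to learn from, whether or not they are admissible. We show this with a max-min rule over pairwise tests, in the manner of [26].

**Theorem 6.1** *There is a constant $C$ with the following property. Let $\mathcal Q$ be any $\mathcal Q_n$, or the scenario of Theorem 5.3(a). Let $\mathcal H$ be a finite class of functions into $\mathcal P_3$ that contains the true posterior, and let $\mathbf M(\mathbf x)\in\operatorname{conv}\mathcal Q$ be arbitrary. From $K$ i.i.d. samples, the rule (17) returns, with probability at least $1-\delta$, an estimate satisfying*

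$$\mathbb E_{\mathbf x}\|\hat{\boldsymbol\eta}(\mathbf x)-\boldsymbol\eta(\mathbf x)\|^2\le C\,\frac{\log(|\mathcal H|/\delta)}{K}.$$

**Proof** We first show that, with $\kappa$ independent of $n$,

$$\|\mathbf M\mathbf q-\mathbf M'\mathbf q'\|\ge\kappa\|\mathbf q-\mathbf q'\|\qquad\text{for all }\mathbf M,\mathbf M'\in\operatorname{conv}\mathcal Q. \tag{16}$$

Write $\mathbf M=\mathbf M(\boldsymbol\lambda)$. For a block with $b_r=1$, both $\lambda_r$ and $\lambda_rb_r'(\mathbf q)$ are fixed linear functions of $\mathbf M\mathbf q$. Hence

$$|\lambda_r|\,|b_r'(\mathbf q)-b_r'(\mathbf q')|\le C\|\mathbf M\mathbf q-\mathbf M'\mathbf q'\|.$$

It suffices to find two such blocks with $\lambda_r\ne0$ and non-parallel gradients of $b_r'$. Compactness, over $\boldsymbol\lambda$ and over all probability vectors in place of $\boldsymbol\beta_n$, then gives (16). Write $\boldsymbol\lambda$ as a convex combination of vectors of types A, B and C. Penalty coefficients never cancel.

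- If type C is used, or both A and B are used, take $N_0$ and some $N_a$ with $a\ge1$.
- If only type B is used, take $N_a$ and $L_a$. This works because each block $(j,a,\pm)$ appears in only one vector of that type.
- If only type A is used, take $N_0$ and some $L_a$. This works because no convex combination of the inequalities vanishes identically. Those in (11) are linearly independent, and those in (13) have a difference solution.

Now let $\mathbf p,\mathbf p'$ be closest points of the polytopes $(\operatorname{conv}\mathcal Q)\mathbf q$ and $(\operatorname{conv}\mathcal Q)\mathbf q'$. They can be found by a quadratic program. Put $\mathbf s=\mathbf p-\mathbf p'$ and

$$\mathbf a(\mathbf q,\mathbf q')=\mathbf s-\tfrac12\big(\mathbf s^{\mathsf T}(\mathbf p+\mathbf p')\big)\mathbb 1.$$

This vector does not depend on the choice of closest points, and it changes sign when its arguments are exchanged. Its entries are at most $2\|\mathbf s\|$ in absolute value. Its mean under any distribution in the first polytope is at least $\|\mathbf s\|^2/2$. Define

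$$S(\mathbf g,\mathbf g')=\sum_{i=1}^Ka_{z_i}\big(\mathbf g(\mathbf x_i),\mathbf g'(\mathbf x_i)\big),\qquad\hat{\boldsymbol\eta}\in\arg\max_{\mathbf g\in\mathcal H}\min_{\mathbf g'\in\mathcal H}S(\mathbf g,\mathbf g'). \tag{17}$$

Let $\rho(\mathbf g)$ be the mean of $\|\mathbf s\|^2$ for the pair $(\boldsymbol\eta(\mathbf x),\mathbf g(\mathbf x))$. The terms of $S(\boldsymbol\eta,\mathbf g)$ are bounded, with mean at least $\rho(\mathbf g)/2$ and second moment at most $4\rho(\mathbf g)$. By Bernstein's inequality, with probability at least $1-\delta$,

$$S(\boldsymbol\eta,\mathbf g)\ge K\rho(\mathbf g)/4-C\log(|\mathcal H|/\delta)\qquad\text{for all }\mathbf g\in\mathcal H.$$

On this event, (17) gives $S(\hat{\boldsymbol\eta},\boldsymbol\eta)\ge-C\log(|\mathcal H|/\delta)$. By antisymmetry, $K\rho(\hat{\boldsymbol\eta})\le8C\log(|\mathcal H|/\delta)$. Inequality (16) completes the proof. ∎

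This is the rate of least squares with true labels. Loss minimization can be far slower, even when a strongly proper loss exists.

**Theorem 6.2** *There is $p_0>0$ such that, for every computable $T:\mathbb N\to\mathbb N$, some admissible $\mathcal Q_n$ has the following property. For every strictly $\mathcal Q_n$-proper loss, there are a distribution on two instances, with mixing matrix $\mathbf M_n$, and a hypothesis $\mathbf g$ such that:*

- *$\mathbb E_{\mathbf x}\|\mathbf g(\mathbf x)-\boldsymbol\eta(\mathbf x)\|^2\ge1/64$;*
- *for each sample size $1\le K\le T(n)$, with probability at least $p_0$, the empirical loss of $\mathbf g$ is smaller than that of the true posterior.*

**Proof** For $n\in E$, let $k$ be the length of the shortest witness. Subtract a constant vector from the loss so that $\mathbf l(\mathbf q_0)=\mathbf 0$ at some point $\mathbf q_0$. This changes neither regrets nor empirical comparisons. By (7), the constant in (12) satisfies $\Phi\le2\|\mathbf l(\mathbf q_1)\|_\infty$ for some $\mathbf q_1$.

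Divide the segment from $\mathbf q_0$ to $\mathbf q_1$ into $\nu=\lceil2^{k/2}\rceil$ equal parts. One part has endpoints $\mathbf q,\mathbf q'$ with $\|\mathbf l(\mathbf q')-\mathbf l(\mathbf q)\|_\infty\ge\Phi/(2\nu)$. Also,

$$D_{\mathbf M_n}(\mathbf q,\mathbf q')\le D_{\mathbf M_n}(\mathbf q,\mathbf q')+D_{\mathbf M_n}(\mathbf q',\mathbf q)\le\frac2\nu\|\mathbf l(\mathbf q')-\mathbf l(\mathbf q)\|_\infty. \tag{18}$$

Take two equally likely instances with posteriors $\boldsymbol\eta^{1/4}$ and $\mathbf q$. Let $\mathbf g$ predict $\boldsymbol\eta^{1/2}$ and $\mathbf q'$ on them. The first instance contributes $1/64$ to the mean square error.

Let $Z=l_z(\mathbf g(\mathbf x))-l_z(\boldsymbol\eta(\mathbf x))$, and let $Z_{\max}>0$ be the largest value of $|Z|$. This value has probability at least $1/(4d)$, and $\Phi\le2\nu Z_{\max}$. By (12) and (18),

$$0\le\mathbb EZ\le CZ_{\max}2^{-k/2}.$$

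For large $k$, it follows that $\operatorname{Var}Z\ge Z_{\max}^2/(8d)$. The standardized sum $\bar Z$ of $K$ copies of $Z$ then has fourth moment at most a constant $C_4$ depending only on $d$. By Hölder's inequality, its negative part has mean at least $1/(2\sqrt{C_4})$. The Paley–Zygmund inequality gives $P\{\bar Z<-\kappa\}\ge p_0$, with constants depending only on $d$.

The unstandardized sum is therefore negative with probability at least $p_0$ whenever $K\le\kappa'2^k$, where $\kappa'>0$ depends on neither $n$ nor the loss. Finally, no computable function of $n$ bounds $k$ on $E$, since a bounded search for witnesses would decide $E$. So some $n\in E$ has $k$ large and $\kappa'2^k\ge T(n)$. ∎

By Theorem 6.1, the rule (17) chooses correctly between these same two hypotheses with $O(\log(1/\delta))$ samples, uniformly in $n$.

## 7 Conclusions

Whether a finite set of rational mixing matrices admits a strictly proper loss is decidable for two classes, and undecidable for three when there are enough weak labels. When a loss exists, it may be impossible to compute, or its sample requirements may exceed any computable bound. Some restriction on the losses or the scenarios, such as the common equivalent loss in [1], is therefore needed for an effective theory of loss design. In our undecidable family, pairwise tests avoid these difficulties for finite hypothesis classes containing the posterior.

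Our scenarios are artificial and use hundreds of weak labels or more. We have not settled decidability for small alphabets, such as the eight subsets of three classes.

## Appendix: Proof of Theorem 4.2

Given a smooth solution, choose functions with

$$f_{(j,0)}''=u_j,\qquad f_{(j,a,\pm)}''=u_j\pm\delta\psi,$$

and let $f_r(t)=\Gamma t^2$ for the penalty blocks. We will first take $\delta>0$ small and then $\Gamma$ large.

Define $F_r$ by (10), and put $F_{\boldsymbol\lambda}=\sum_r\lambda_rF_r$. Let $\mu_r(\mathbf q)$ and $\mu_r'(\mathbf q)$ be the partial derivatives of $(b,b')\mapsto b\,f_r(b'/b)$ at $(b_r(\mathbf q),b_r'(\mathbf q))$. Give the two pairs of labels in (6) the losses

$$\mp\frac{d}{2\varepsilon}\mu_r(\mathbf q),\qquad\mp\frac{d}{2\varepsilon}\mu_r'(\mathbf q).$$

This loss is continuously differentiable, and its expectation is $-\nabla F_{\boldsymbol\lambda}(\mathbf q)^{\mathsf T}\boldsymbol\eta$. By Euler's identity for homogeneous functions, the regret is

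$$F_{\boldsymbol\lambda}(\boldsymbol\eta)-F_{\boldsymbol\lambda}(\mathbf q)-\nabla F_{\boldsymbol\lambda}(\mathbf q)^{\mathsf T}(\boldsymbol\eta-\mathbf q).$$

It remains to make each $F_{\boldsymbol\lambda}$ strictly convex on the closed triangle. Dots will denote derivatives along a segment in the triangle.

*Penalty terms.* For $N=N_a$, the two penalty terms add up to $\Gamma(N^2+N^2/W)$. Since $1\le W\le3$, their second derivative is

$$2\Gamma\dot N^2+\frac{2\Gamma}{W}\Big(\dot N-\frac{N\dot X}{W}\Big)^2\ge\kappa\Gamma\big(\dot N^2+N^2\dot X^2\big). \tag{19}$$

*Type C.* The penalties contribute at least $2\Gamma(\dot N_0^2+\dot N_1^2)$, which is positive definite because $\theta\ne1$. The additional term, if any, is either convex or independent of $\Gamma$. Thus $F_{\boldsymbol\lambda}$ is strongly convex for large $\Gamma$.

*Types A and B.* Let $N$ be the function $N_a$ whose penalties appear in $\boldsymbol\lambda$. The sum of the other terms is

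$$G=\sum_r\lambda_rf_r\big(\ell_r(X)+\epsilon_rN\big),$$

where each $\ell_r$ is affine and $\epsilon_r\in\{0,1\}$. For type A, $\ell_r$ is the corresponding map $\tau_a$. For type B, it is the identity.

At a point of the triangle, put $t=\min(X,1)$ for type A and $t=X$ for type B. In both cases $|X-t|\le|N|$. For type A this holds because $X-1\le-Y=N_0$. Define

$$\sigma(t)=\sum_r\lambda_r(\ell_r')^2f_r''(\ell_r(t)).$$

For type B, $\sigma=\delta\psi$. For the vector of inequality $i$, condition (S2) and a small $\delta$ give

$$\sigma(t)=\sigma_i(t)-\delta\sum_{a\ge1,\,j}|\omega^i_{aj}|\,\psi(\tau_at)\ge\sigma_i(t)/2.$$

In both cases, $\sigma(t)\ge\kappa\psi(\ell_r(t))$ for every nonzero term of $G$. In particular, $\sigma$ is nonnegative and positive on a dense set. By (S1), both $|f_r''|$ and $|f_r'''|$ are at most $C\sqrt{\sigma(t)}$ at $\ell_r(t)$. Since $f_r''$ is $C^2$, Taylor's formula gives

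$$f_r''\big(\ell_r(X)+\epsilon_rN\big)=f_r''(\ell_r(t))+O\big(\sqrt\sigma\,|N|+N^2\big).$$

Multiply by $\lambda_r(\ell_r'\dot X+\epsilon_r\dot N)^2$ and sum over $r$. With constants independent of $\Gamma$,

$$\begin{aligned}
\ddot G&\ge\big(\sigma-C\sqrt\sigma\,|N|-CN^2\big)\dot X^2-C\big(\sqrt\sigma+|N|\big)|\dot X\dot N|-C\dot N^2\\
&\ge\tfrac12\sigma\dot X^2-C'\big(N^2\dot X^2+\dot N^2\big).
\end{aligned}$$

Adding (19) and taking $\Gamma$ large, we obtain

$$\ddot F_{\boldsymbol\lambda}\ge\big(\tfrac12\sigma(t)+N^2\big)\dot X^2+\dot N^2. \tag{20}$$

The right side is positive along any segment not contained in the line $N=0$. On that line $t=X$, so it is nonnegative and positive on a dense set. Hence $F_{\boldsymbol\lambda}$ is strictly convex, and the loss is strictly proper.

If continuous functions satisfy (4) on $[0,1]$, take polynomials $u_j$ with rational coefficients and $\psi=1$. Then $\sigma$ is bounded away from zero, and (20) gives strong properness. With rational $\delta$, $\Gamma$ and integration constants, each component of the loss is a polynomial with rational coefficients divided by $W^2$. ∎
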